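# Unbalanced by Design

Claude

*Autonomous unpublished manuscript*

### Minimax Experiments for Benchmarking in Stateful Environments

**Abstract.** Melis (2026) proved that randomizing the order of runs makes differences of average run times $\sqrt n$-consistent, even when the noise reacts to the experiment. We determine how accurate these differences can be made. On a suite of $\mathrm C$ benchmarks, each with $r$ runs per program on average, the worst-case error of blocked and simple randomized designs is of order $r^{-1/2}$ however large the suite. The minimax error is of order $(\mathrm Cr)^{-1/2}+r^{-1}$. It is attained by drawing deliberately unequal run counts from a Pólya urn and shuffling. The guarantee is non-asymptotic, needs only second moments of the noise, and has the exact leading constant when $\mathrm C=o(r)$. For bounded noise, we also give finite-sample confidence bounds and find the best limiting worst-case confidence on a single benchmark, which the urn attains and the earlier designs do not.

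## 1 Introduction

Running a program changes the caches, temperature and clock speed that the next program encounters. A benchmarking experiment therefore helps to generate its own noise. Melis (2026) modelled this feedback and studied *delta designs*, which randomize the order of runs and compare programs by their average run times. His main results are that one shuffled block, or independent uniform sampling, estimates performance deltas with error $O_p(n^{-1/2})$ under any bounded additive noise. The blocked design has bias $O(n^{-1/2})$. Finite-sample confidence is assessed there through moment bounds, dynamic programming and two heuristic approximations.

The rate $n^{-1/2}$ is optimal for one benchmark. Decisions, however, rest on whole suites, over which variance averages out while bias persists. We optimize over all delta designs and obtain the following.

1. Designs with nearly equal run counts have bias of order at least $r^{-1/2}$, whereas the least achievable bias is of order $r^{-1}$. We find the trade-off between these extremes up to constants (Sections 4 and 5.1).
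2. For noise level $\mathrm M$, any number of programs and $\mathrm C\ge2$ benchmarks run in succession, the minimax mean squared error is
$$\frac{2\mathrm M^2}{\mathrm Cr}\Bigl(1+\Theta\bigl(\sqrt{\mathrm C/r}+\mathrm C/r\bigr)\Bigr).$$
No adaptive sampling rule or other estimator improves on the leading term (Section 5.2).
3. For the new design, we prove a sub-Gaussian confidence bound and compute the limiting worst-case confidence, which is optimal at every level (Sections 5.3 and 5.4).

## 2 Conventions

Upright capitals denote constants and $\Phi$ is the standard normal distribution function. A *fair sign* is uniform on $\{-1,1\}$. We write $(x)_a=x(x-1)\cdots(x-a+1)$. Constants in $O$ and $\Theta$ are absolute, except in Section 5.4 and its proofs, where the number of programs is fixed. All proofs are in the appendices.

## 3 Problem Formalization

A set $\mathcal F$ of $\mathrm F\ge2$ programs is measured in $\mathrm C$ equally weighted configurations (benchmarks), one after another. Each configuration receives $n=\mathrm Fr$ runs, where $r\ge2$ is an integer.

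**Definition 1 (Design).** A *design* is a distribution of the order $(F_1,\dots,F_n)\in\mathcal F^n$ under which every run count $N_f$ is positive. An independent order is drawn for each configuration. With $\bar T_f$ the average measurement of $f$ in configuration $c$, the estimators are
$$\hat\Delta^c(f,g)=\bar T_f-\bar T_g,\qquad \hat\Delta(f,g)=\frac1{\mathrm C}\sum_c\hat\Delta^c(f,g).$$

This covers Melis's delta designs with $n$ runs. His $\alpha$-design samples programs independently and uniformly, conditionally on all of them appearing. His $\beta$-designs concatenate shuffled blocks with equal counts.

**Definition 2 (Environment).** An *environment* specifies constants $\mu_f^c$ and the distribution of the noise $Y_i=T_i-\mu^c_{F_i}$ given $F_i$ and the past. The past consists of all earlier programs and measurements, including those of earlier configurations. The class $\mathcal Z_2$ contains the environments for which, given any past,

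1. the conditional mean of $Y_i$ is the same for all values of $F_i$;
2. the conditional second moment of $Y_i$ is at most $\mathrm M^2$ for each value of $F_i$.

The subclass $\mathcal Z_\infty$ also requires $|Y_i|\le\mathrm M$. The true deltas are $\delta^c=\mu_f^c-\mu_g^c$, and $\delta$ is their average.

A hidden state can be integrated out, since its distribution given the past does not depend on $F_i$. Melis's additive model thus lies in $\mathcal Z_2$, with $\mathrm M^2$ the squared bound on the environmental noise plus the largest variance of a true run time. So does his multiplicative model, after taking logarithms. Conversely, all our lower bounds for designs use deterministic programs and noise in $[-\mathrm M,\mathrm M]$ that is chosen before $F_i$ is revealed.

Let $D=D^c=\hat\Delta^c-\delta^c$. We assess a design $d$ by its bias in one configuration and its risk over the suite:
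$$B(d)=\max_{f\ne g}\sup_{\mathcal Z_2}|\mathrm E D|,\qquad R(d)=\max_{f\ne g}\sup_{\mathcal Z_2}\mathrm E(\hat\Delta-\delta)^2 .$$
Restarting the same environment in each configuration shows that $R(d)\ge B(d)^2$.

## 4 The Price of Balance

Under independent noise of unit variance, $D$ has variance $\mathrm E[1/N_f+1/N_g]$. We define the *inefficiency* of a design as
$$\eta=\frac r2\max_{f\ne g}\mathrm E\Bigl[\frac1{N_f}+\frac1{N_g}\Bigr]-1 .$$
It is non-negative and vanishes for equal counts. In a stateful environment, low inefficiency forces high bias.

**Theorem 3 (Bias lower bound).** *Every design satisfies*
$$B(d)\ge \mathrm M\max\Bigl\{\frac2{2r+1},\ \frac1{384\,r\sqrt{\eta+1/r}}\Bigr\}.$$

**Corollary 4.** *There is an absolute $c_0>0$ such that, for all $\mathrm C$, every $\beta$-design has $R(d)\ge c_0\mathrm M^2/r$. The same holds for the $\alpha$-design when $r\ge2\ln\mathrm F$.*

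Adding benchmarks therefore cannot improve the worst-case rate of either design. See Appendix A for the proofs.

## 5 Urn Experiments

**Definition 5 (Urn design).** For an integer $1\le k<r$, the design $\pi(k)$ draws counts summing to $n$ with probability proportional to
$$\prod_{f\in\mathcal F}\binom{N_f}{k}$$
and arranges the runs in uniformly random order.

To sample the counts, start a Pólya urn with $k+1$ balls per program and draw $n-\mathrm Fk$ times, returning each ball with a duplicate. Then $N_f$ is $k$ plus the number of times $f$ was drawn. Throughout this section,
$$\rho=\frac{k+1}{r-k},\qquad \sigma^2=\frac{2\mathrm M^2\rho}{k}.$$
The proofs are in Appendix B.

### 5.1 Single-Configuration Experiments

The following inequality controls bias and variance together.

**Theorem 6.** *Under $\pi(k)$, for every environment in $\mathcal Z_2$, every pair of programs and every $s\in\mathbb R$,*
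$$\mathrm E(s+D)^2\le(1+\rho)s^2+\sigma^2 .$$
*In particular, $\mathrm ED^2\le\sigma^2$ and $B(\pi(k))\le\sigma\sqrt\rho=\mathrm M\rho\sqrt{2/k}$. The inefficiency of $\pi(k)$ is at most $1/k$.*

Thus $\pi(1)$ has bias at most $2\sqrt2\,\mathrm M/(r-1)$. By Theorems 3 and 6, the least bias among designs with $\eta\le1/k$ is $\Theta(\mathrm M\sqrt k/r)$ for every $k\le r/2$. For two programs, the unconstrained optimum can be located more precisely.

**Proposition 7 (Minimax bias).** *If $\mathrm F=2$, then*
$$\frac{2\mathrm M}{n+1}\le\inf_dB(d)\le\frac{2\mathrm M}n .$$

### 5.2 Benchmark Suites

Our main result is the following.

**Theorem 8 (Minimax risk).** *For all $\mathrm C\ge1$ and $1\le k<r$,*
$$R(\pi(k))\le\frac{\sigma^2}{\mathrm C}(1+3\mathrm C\rho).\tag{1}$$
*Let $\xi=\sqrt{\mathrm C/r}+\mathrm C/r$. There are absolute constants $c_1,c_2>0$ such that, for all $\mathrm F,r,\mathrm C\ge2$,*
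$$\frac{2\mathrm M^2}{\mathrm Cr}(1+c_1\xi)\le\inf_dR(d)\le\frac{2\mathrm M^2}{\mathrm Cr}(1+c_2\xi).\tag{2}$$
*The upper bound is achieved by $\pi(k)$ with $k=\max\{1,\lfloor\sqrt{r/\mathrm C}\rfloor\}$. For $\mathrm C=1$, (2) holds with $c_1=0$.*

The term $\sqrt{\mathrm C/r}$ in the lower bound uses state carried between configurations. The bounds $R(d)\ge2\mathrm M^2/(\mathrm Cr)$ and $R(d)\ge4\mathrm M^2/(2r+1)^2$ do not. Hence the minimax root mean squared error is of order $\mathrm M((\mathrm Cr)^{-1/2}+r^{-1})$ with or without such carry-over.

To reach accuracy $\omega\le\mathrm M$, the urn needs $r$ of order $\mathrm M^2/(\mathrm C\omega^2)+\mathrm M/\omega$. The designs of Corollary 4 need order $\mathrm M^2/\omega^2$, so the saving on large suites is quadratic.

The leading term remains optimal outside the class of delta designs.

**Proposition 9.** *Any procedure that allocates $\mathrm Cn$ runs adaptively and uses arbitrary estimators of the deltas has risk at least $2\mathrm M^2/(\mathrm Cr)$ over $\mathcal Z_2$.*

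When $\mathrm C=o(r)$, plain averages under the urn design are therefore asymptotically minimax over $\mathcal Z_2$ among all procedures.

### 5.3 Finite-Sample Behaviour

For a pair $f,g$ in configuration $c$, let $N=N_f+N_g$ and
$$V^c=\frac{(N)_3}{4(N_f)_2(N_g)_2},\qquad \kappa^c=\frac{N+1}{N+1-2k}.$$
These quantities are known before any program is run.

**Theorem 10 (Confidence bound).** *Let $2\le k<r$ and $\gamma\in(0,1)$. Put $\ell=-\ln(1-\gamma)$, $v=2\rho/(k-1)$ and $\lambda=\sqrt{2(\ell+\mathrm C\rho)/(\mathrm C\mathrm M^2v)}$, and define*
$$U=\frac1{\mathrm C}\Bigl(\frac{\lambda\mathrm M^2}2\sum_cV^c+\frac{\ell+\sum_c\ln\kappa^c}\lambda\Bigr).$$
*Under $\pi(k)$ and every environment in $\mathcal Z_\infty$,*
$$P(\hat\Delta-\delta\le U)\ge\gamma,\qquad \mathrm EU\le\mathrm M\sqrt{2v(\ell/\mathrm C+\rho)} .$$

For $k=2$, the expected width is $O(\mathrm M\sqrt{\ell/(\mathrm Cr)}+\mathrm M/r)$. For $\mathrm C=1$, fixed $\gamma$ and $1\ll k\ll r$, it is at most $(2+o(1))\mathrm M\sqrt{\ell/r}$. This is the width that Melis's martingale approximation posits for the $\alpha$-design.

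To make a decision, select $f$ if $\hat\Delta(f,g)+U(f,g)<0$ for all $g\ne f$, and abstain if there is no such program. Apply Theorem 10 to a fastest program and each of its rivals. Outside an event of probability at most $(\mathrm F-1)(1-\gamma)$, no slower program is selected, and the fastest is selected if its lead over each rival exceeds the corresponding $2U$.

### 5.4 Asymptotics

For a single configuration, the worst-case failure probability is
$$\Pi(d,x)=\max_{f\ne g}\sup_{\mathcal Z_\infty}P\bigl(D>x\mathrm M\sqrt{2/r}\bigr).$$
A sequence of designs $d_r$ is *uniformly $\sqrt n$-consistent* if $\lim_{x\to\infty}\limsup_r\Pi(d_r,x)=0$.

**Theorem 11 (Optimal confidence).** *Fix $\mathrm F$ and $x>0$, and let $r\to\infty$.*

*(a) If $k\to\infty$ and $k=o(r)$, then $\Pi(\pi(k),x)\to2\Phi(-x)$.*

*(b) Every uniformly $\sqrt n$-consistent sequence has $\liminf\Pi(d_r,x)\ge2\Phi(-x)$.*

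*(c) The $\alpha$-design and every sequence of $\beta$-designs have $\liminf\Pi(d_r,x)>2\Phi(-x)$.*

The best limiting confidence is thus $2\Phi(x)-1$. For comparison, Melis's asymmetric approximation for the $\alpha$-design is the square of this number.

## 6 Further Considerations

### 6.1 Selection Bias and Classical Designs

An environment that anticipates the next program causes the selection bias of Blackwell and Hodges (1957), who studied designs with fixed equal counts. The noise in Lemma 13 is a linear variant of their strategy of guessing the treatment used less often so far. Biased coins (Efron, 1971; see Atkinson, 2014) compromise between balance and independent sampling. Theorem 3 shows that reducing the order of the bias of averages requires counts *more* dispersed than under independent sampling.

Ben-Eliezer and Yogev (2020) and Alon et al. (2021) bound the error of standard sampling schemes against adaptive adversaries, up to constant factors. Sudijono et al. (2026) and Hull (2026) give sharp minimax results when potential outcomes are fixed in advance and cannot react to the assignments. The environment in Theorem 11(b) stops once it is ahead, an idea taken from Melis's derivation of his asymmetric approximation.

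### 6.2 Weighted Estimators

A common adaptive shift is also the noise model of semiparametric bandits (Krishnamurthy et al., 2018). Kim (2026) identifies the best arm by orthogonalized regression, with sample complexity optimal up to logarithmic factors and an additive term. Zierahn et al. (2026) use importance weights and match a lower bound up to constants as the error probability vanishes. Both assume bounds on the mean rewards and optimize a stopping time. Our guarantees concern a fixed budget and do not depend on the $\mu_f^c$.

Inverse-propensity weighting (Horvitz and Thompson, 1952) is unbiased here, so the $1/r$ floor is specific to plain averages. Our upper bounds express the plain average as the posterior mean of a weighted estimator whose propensity is hidden. This is a form of Rao–Blackwellization, related to the known benefit of estimating propensities (Hirano et al., 2003).

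### 6.3 Dropping the Ceteris Paribus Assumption

Suppose that condition 1 of Definition 2 fails. At the $j$th run of $f$ or $g$, let $\delta_j$ be the difference between the two programs' conditional mean run times. Theorem 6 and inequality (1) remain true with $\delta^c$ replaced by $(\delta^c+\sum_{j\le N}\delta_j)/(N+1)$; see Appendix B.1. The design then estimates the delta averaged over the states actually visited.

## 7 Conclusions

Randomizing the run counts, as well as the order, lowers the worst-case bias from order $r^{-1/2}$ to $r^{-1}$. Suitable choices of $k$ give the minimax rate on benchmark suites and the best limiting confidence on one benchmark, with no change to the estimator. We have not determined the second-order term of the risk for a single configuration or for suites without carry-over.

## References

- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev (2021). Adversarial laws of large numbers and optimal regret in online classification. arXiv:2101.09054.
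- A. C. Atkinson (2014). Selecting a biased-coin design. *Statistical Science* 29.
- O. Ben-Eliezer and E. Yogev (2020). The adversarial robustness of sampling. *PODS*. arXiv:1906.11327.
- D. Blackwell and J. L. Hodges (1957). Design for the control of selection bias. *Ann. Math. Statist.* 28.
- B. Efron (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58.
- I. S. Helland (1982). Central limit theorems for martingales with discrete or continuous time. *Scand. J. Statist.* 9.
- K. Hirano, G. W. Imbens and G. Ridder (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* 71.
- D. G. Horvitz and D. J. Thompson (1952). A generalization of sampling without replacement from a finite universe. *JASA* 47.
- P. Hull (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.
- S.-J. Kim (2026). Nearly optimal best arm identification for semiparametric bandits. arXiv:2604.03969.
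- A. Krishnamurthy, Z. S. Wu and V. Syrgkanis (2018). Semiparametric contextual bandits. *ICML*.
- G. Melis (2026). The right call for software benchmarking: Consistent decisions in stateful environments. arXiv:2606.17261.
- T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
- S. J. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* 58.
- B. P. Welford (1962). Note on a method for calculating corrected sums of squares and products. *Technometrics* 4.
- L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou and D. van der Hoeven (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.

## A Proofs for the Price of Balance

We rescale to $\mathrm M=1$ in all proofs. For a pair $f,g$, index the runs of these two programs by $j=1,\dots,N$. Let $\Lambda_j=1$ on runs of $f$ and $\Lambda_j=-1$ on runs of $g$, and put
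$$L_j=\sum_{l\le j}\Lambda_l,\qquad m=\frac{L_N}N,\qquad H=\frac1{N_f}+\frac1{N_g}.$$
Then $D=\sum_jw_jY_j$, where $w_j$ is $1/N_f$ or $-1/N_g$. Direct calculation gives
$$w_j=\frac H2(\Lambda_j-m),\quad\sum_jw_j=0,\quad\sum_jw_j^2=H,\quad H(1-m^2)=\frac4N.\tag{3}$$

The *light pair* consists of two programs with the smallest expected counts. It has $\mathrm EN\le2r$, so $\mathrm EH\ge2/r$ by Jensen's inequality.

A *noise rule* chooses $\epsilon_j\in[-1,1]$ as a function of $\Lambda_1,\dots,\Lambda_{j-1}$. An environment implements it by holding the noise at $\epsilon_j$ until the $j$th run of the pair has occurred. We write $D(\epsilon)=\sum_jw_j\epsilon_j$.

**Lemma 12.** *There is a noise rule with $D(\epsilon)=2/(N+1)$ for every order containing both programs.*

*Proof.* Let $\epsilon_1=0$. As long as the first $j\ge1$ runs use the same program, set
$$\epsilon_{j+1}=-\Lambda_1\Bigl(1-\frac2{(j+1)(j+2)}\Bigr).$$
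By telescoping, the first $j$ values have average $-\Lambda_1(1-2/(j+1))$. If the other program first appears at run $j+1$, the difference of noise averages is then
$$\frac2{j+1}-\frac2{(j+1)(j+2)}=\frac2{j+2}.$$

Now suppose that after $j$ runs the counts are $a,b\ge1$ and the noise averages satisfy $x_f-x_g=2/(j+1)$. Choose the convex combination
$$\epsilon_{j+1}=\frac{(b+1)x_f+(a+1)x_g}{j+2}.$$
Whichever program runs next, the difference is multiplied by $(j+1)/(j+2)$. The claim follows by induction. ∎

**Lemma 13.** *For each integer $h\ge1$, there is a noise rule such that, for every order,*
$$D(\epsilon)\ge H\min(N,h^2)\Bigl(\frac1{4h}-|m|\Bigr).$$

*Proof.* Let $t=\min(N,h^2)$. Let $\tau$ be the first $j$ with $|L_j|=h$ or $j=t$, and set $\epsilon_j=-L_{\min(j-1,\tau)}/h$. This is a noise rule because the truncation at $N$ affects none of $\epsilon_1,\dots,\epsilon_N$. By (3), adding $L_\tau/h$ to every noise value leaves $D$ unchanged, so
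$$D(\epsilon)=\frac H{2h}\sum_{j\le\tau}(\Lambda_j-m)(L_\tau-L_{j-1}).$$
From $L_j^2-L_{j-1}^2=2\Lambda_jL_{j-1}+1$, we obtain
$$\sum_{j\le\tau}\Lambda_j(L_\tau-L_{j-1})=\frac{L_\tau^2+\tau}2\ge\frac t2 .$$
Finally, $\bigl|\sum_{j\le\tau}(L_\tau-L_{j-1})\bigr|\le2ht$. ∎

**Proof of Theorem 3.** Take the light pair. Lemma 12 and Jensen's inequality give the bound $2/(2r+1)$. Let $u=(\eta+1/r)^{-1/2}$. If $u<24$, this bound already exceeds $u/(384r)$.

Otherwise, take $h=\lfloor u/24\rfloor\ge u/48$. Then $h^2\le r$, $\eta\le1$ and $h\sqrt\eta\le1/24$. By (3) and Jensen's inequality,
$$\mathrm E[H\min(N,h^2)]\ge\mathrm E\frac{4h^2}{N+h^2}\ge\frac{h^2}r,\qquad \mathrm E[Hm^2]=\mathrm EH-\mathrm E\frac4N\le\frac{2\eta}r.$$
Cauchy–Schwarz gives $\mathrm E[H|m|]\le(2/r)\sqrt{\eta(1+\eta)}\le3\sqrt\eta/r$. The rule of Lemma 13 therefore has
$$\mathrm ED(\epsilon)\ge\frac h{4r}-\frac{3h^2\sqrt\eta}r\ge\frac h{8r}\ge\frac u{384r}.\qquad∎$$

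**Proof of Corollary 4.** Since $R\ge B^2$, it suffices to show that $\eta=O(1/r)$. For $\beta$-designs, $\eta=0$. For the $\alpha$-design, use
$$\frac1z\le\frac1{z+1}+\frac3{(z+1)(z+2)}\qquad(z\ge1).$$
For $z\sim\mathrm{Binomial}(n,1/\mathrm F)$, the right side has mean at most $1/r+3/r^2$. All programs appear with probability at least $1-\mathrm Fe^{-r}\ge1-e^{-r/2}$. Hence $\mathrm E[1/N_f]\le(1+O(1/r))/r$. ∎

## B Proofs for Urn Experiments

### B.1 Proofs for Single-Configuration Experiments

We use the convolution identity
$$\sum_{z_1+\dots+z_b=z}\ \prod_{i=1}^b\binom{z_i}{k_i}=\binom{z+b-1}{k_1+\dots+k_b+b-1}.\tag{4}$$

By the beta-binomial representation of the urn, $N-2k$ is $\mathrm{Binomial}(n-\mathrm Fk,\theta)$ given $\theta\sim\mathrm{Beta}(2k+2,(\mathrm F-2)(k+1))$, with $\theta=1$ if $\mathrm F=2$. Therefore
$$\mathrm E\frac1{N+1-2k}\le\frac{\mathrm E[1/\theta]}{n-\mathrm Fk+1}=\frac{\mathrm F(k+1)-1}{(2k+1)(n-\mathrm Fk+1)}\le\frac\rho{2k+1}.\tag{5}$$

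Now condition on the positions and identities of all runs of other programs. This fixes $N$ and $\kappa=(N+1)/(N+1-2k)$. Keeping the environment unchanged, we compare three laws for the labels $\Lambda_1,\dots,\Lambda_N$.

- $P_\pi$ is their conditional law under the design.
- Under $P_p$, they are independent, equal to $1$ with probability $p$ and to $-1$ with probability $q=1-p$.
- Under $P_*$, we draw $p$ uniformly from $(0,1)$ and then follow $P_p$.

Let $\mathcal D$ denote the order and the measurements. Under $P_*$, the count $N_f$ is uniform on $\{0,\dots,N\}$, and the labels are uniformly shuffled given the count. By (4), the density of $P_\pi$ with respect to $P_*$ on $\mathcal D$ is
$$J=(N+1)\binom{N_f}k\binom{N_g}k\Big/\binom{N+1}{2k+1}.$$
The environment does not involve $p$, so $p$ given $\mathcal D$ is $\mathrm{Beta}(N_f+1,N_g+1)$ under $P_*$. Thus, for integers $0\le a\le N_f$ and $0\le b\le N_g$,
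$$\mathrm E_*[p^{-a}q^{-b}\mid\mathcal D]=\frac{(N+1)_{a+b}}{(N_f)_a(N_g)_b}.\tag{6}$$
Let $\varphi(p)=(2k+1)!\,(pq)^k/(k!)^2$ be the $\mathrm{Beta}(k+1,k+1)$ density. Taking $a=b=k$ in (6) gives the identity for which the design was chosen:
$$J\,\mathrm E_*[1/\varphi\mid\mathcal D]=\frac{(N+1)\,(N+1)_{2k}}{(N+1)_{2k+1}}=\kappa\qquad\text{whenever }J>0.\tag{7}$$

**Lemma 14 (Transfer).** *For any function $X$ of $p$ and $\mathcal D$ for which the right side is finite,*
$$\mathrm E_\pi\bigl[\mathrm E_*[X\mid\mathcal D]^2\bigr]\le\kappa\int_0^1\varphi(p)\,\mathrm E_p[X^2]\,dp .$$

*Proof.* Where $J>0$, Cauchy–Schwarz and (7) give $J\,\mathrm E_*[X\mid\mathcal D]^2\le\kappa\,\mathrm E_*[\varphi X^2\mid\mathcal D]$. Integrate under $P_*$. ∎

Let $W_j=1/p$ on runs of $f$ and $W_j=-1/q$ on runs of $g$, and define $G=\sum_jW_jY_j/(N+1)$. By (6),
$$\mathrm E_*[G\mid\mathcal D]=D\qquad\text{whenever }N_f,N_g\ge1.\tag{8}$$

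**Proof of Theorem 6.** Under $P_p$, the terms $W_jY_j$ are martingale differences by condition 1 of Definition 2. By condition 2, their second moments are at most $1/p+1/q=1/(pq)$. Hence
$$\mathrm E_p(s+G)^2\le s^2+\frac1{(N+1)pq}.$$
Since $\int_0^1\varphi/(pq)\,dp=2(2k+1)/k$, Lemma 14 and (8) yield
$$\mathrm E_\pi(s+D)^2\le\Bigl(1+\frac{2k}{N+1-2k}\Bigr)s^2+\frac{2(2k+1)}{k(N+1-2k)}.$$
Averaging with (5) proves the main inequality. It implies $2s\,\mathrm ED\le\rho s^2+\sigma^2$ for all $s$, so $|\mathrm ED|\le\sigma\sqrt\rho$.

For the inefficiency, (4) and $\binom zk/z=\binom{z-1}{k-1}/k$ give
$$\mathrm E\frac1{N_f}=\frac{\mathrm F(k+1)-1}{k(n+\mathrm F-1)}\le\frac{k+1}{kr}.\qquad∎$$

For the extension in Section 6.3, replace $W_jY_j$ by $W_jY_j-(\delta_j-\delta^c)$. The subtracted term is the conditional mean under $P_p$, so the new terms are martingale differences with no larger second moments. It is also a function of $\mathcal D$ alone, so it passes through (8) unchanged.

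**Proof of Proposition 7.** The lower bound is Theorem 3. For the upper bound, draw $N_f$ uniformly from $\{1,\dots,n-1\}$ and shuffle. This design is $P_*$ conditioned on both programs appearing.

Let $\bar Y$ be the average noise. By (6), $\mathrm E_*[G\mid\mathcal D]$ equals $\bar Y$ on the all-$f$ order and $-\bar Y$ on the all-$g$ order. Each of these has $P_*$-probability $1/(n+1)$. Since $\mathrm E_p|G|\le2$ and $\mathrm E_pG=0$, we have $\mathrm E_*G=0$, and so
$$(n-1)\,\mathrm ED=\mathrm E_*[\bar Y\mid\text{all }g]-\mathrm E_*[\bar Y\mid\text{all }f].$$
The first run contributes equally to both terms, and each later run contributes at most $2/n$ in absolute value to their difference. Thus $|\mathrm ED|\le2/n$. ∎

### B.2 Proofs for Benchmark Suites

**Proof of Theorem 8.** *Upper bound.* Let $S_c=D^1+\dots+D^c$. Theorem 6 applies conditionally on earlier configurations, so $\mathrm ES_c^2\le(1+\rho)\mathrm ES_{c-1}^2+\sigma^2$. With $z=\mathrm C\rho$, this gives
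$$\mathrm ES_{\mathrm C}^2\le\mathrm C\sigma^2e^z .$$
Alternatively, split each $D^c$ into a martingale difference and its conditional mean, which is at most $\sigma\sqrt\rho$ in absolute value. Minkowski's inequality gives
$$\mathrm ES_{\mathrm C}^2\le\mathrm C\sigma^2(1+\sqrt z)^2 .$$
As $e^z\le1+3z$ for $z\le1$ and $(1+\sqrt z)^2\le1+3z$ for $z\ge1$, (1) follows.

The stated $k$ is at most $r/2$, so
$$\frac{\mathrm Cr}2R(\pi(k))\le\Bigl(1+\frac1k\Bigr)\Bigl(1+\frac{2k}r\Bigr)\Bigl(1+\frac{12\mathrm Ck}r\Bigr).$$
If $\mathrm C\le r$, each factor is $1+O(\sqrt{\mathrm C/r})$. Otherwise $k=1$ and the product is $O(\mathrm C/r)$.

*Lower bound.* Fix a design and let $X=\mathrm CrR(d)/2-1$. Taking independent fair signs as the noise shows that
$$X\ge\eta\ge0,\tag{9}$$
which settles $\mathrm C=1$.

Let $\mathrm C\ge2$. For the light pair, the proof of Theorem 3 supplies a noise rule with
$$\mathrm ED(\epsilon)\ge b:=\frac1{384\,r\sqrt{\eta+1/r}}.$$
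Put $\mathrm C_1=\lfloor\mathrm C/2\rfloor\ge\mathrm C/3$ and $\mathrm C_2=\mathrm C-\mathrm C_1$, and fix $\lambda\in[0,1]$. In the first $\mathrm C_1$ configurations, use independent fair signs, and let $S=S_{\mathrm C_1}$. In the remaining ones, use signs with conditional means $\lambda\operatorname{sign}(S)\epsilon_j$, drawn independently given $S$ and the orders.

Szarek's (1976) inequality states that $\mathrm E|\sum a_j\zeta_j|\ge(\sum a_j^2/2)^{1/2}$ for independent fair signs $\zeta_j$. Moreover, $\sum_{c\le\mathrm C_1}H^c\ge4\mathrm C_1^2/\sum_{c\le\mathrm C_1}N^c$. Conditioning on the orders and then applying Jensen's inequality, we obtain $\mathrm E|S|\ge\sqrt{\mathrm C_1/r}$.

Given $S$ and the orders, $S_{\mathrm C}-S$ has mean $\lambda\operatorname{sign}(S)\sum_{c>\mathrm C_1}D^c(\epsilon)$ and variance at least $(1-\lambda^2)\sum_{c>\mathrm C_1}H^c$. The later orders are independent of $S$, so
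$$\mathrm ES_{\mathrm C}^2\ge(\mathrm C-\lambda^2\mathrm C_2)\frac2r+2\lambda\mathrm C_2b\sqrt{\mathrm C_1/r}.$$
Thus $X\ge(\mathrm C_2/\mathrm C)(\lambda b\sqrt{\mathrm C_1r}-\lambda^2)$. Choosing $\lambda=\min\{1,b\sqrt{\mathrm C_1r}/2\}$ gives, for an absolute $c_3>0$,
$$X\ge\frac{\lambda^2}2\ge c_3\min\Bigl\{1,\frac{\mathrm C}{r\eta+1}\Bigr\}.\tag{10}$$

Let $y=\min\{1,\sqrt{\mathrm C/r}\}$. If $\eta\ge y$, then $X\ge y$ by (9). Otherwise $r\eta+1\le2\sqrt{\mathrm Cr}$, and $X\ge c_3y/2$ by (10). This proves the claim for $\mathrm C\le9r$, where $y\ge\xi/12$. For $\mathrm C>9r$, Theorem 3 gives $R(d)\ge4/(9r^2)$, whence $X\ge\mathrm C/(9r)\ge\xi/18$. ∎

**Proof of Proposition 9.** Take independent standard normal noise and independent $\mathcal N(0,s^2)$ priors on the $\mu_f^c$. Whatever the sampling rule, their posteriors are independent with variances $1/(N_f^c+s^{-2})$. The posterior variance of $\delta(f,g)$, averaged over pairs, is
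$$\frac2{\mathrm F\mathrm C^2}\sum_{c,f}\frac1{N_f^c+s^{-2}}\ge\frac2{\mathrm C(r+s^{-2})}.$$
This bounds the Bayes risk, and hence the worst-case risk, from below. Let $s\to\infty$. ∎

### B.3 Proofs for Finite-Sample Behaviour

**Proof of Theorem 10.** Consider one configuration, conditioned as in Appendix B.1. For real $t$, convexity gives
$$e^{tW_jY_j}\le\frac{1+Y_j}2e^{tW_j}+\frac{1-Y_j}2e^{-tW_j}.$$
Under $P_p$, the conditional mean of $Y_j$ does not depend on $W_j$, and $W_j$ is centred with range $1/(pq)$. By Hoeffding's lemma, the conditional expectation of $e^{tW_jY_j}$ is at most $\exp(t^2/(8p^2q^2))$. Taking $t=\lambda/(N+1)$ yields
$$\mathrm E_p\exp(\lambda G-\lambda^2V_p/2)\le1,\qquad V_p=\frac1{4(N+1)p^2q^2}.$$
By (6), $\mathrm E_*[V_p\mid\mathcal D]=V^c$. Apply Lemma 14 to $X=\exp(\lambda G/2-\lambda^2V_p/4)$, and bound $\mathrm E_*[X\mid\mathcal D]$ from below by Jensen's inequality. This gives
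$$\mathrm E\exp(\lambda D^c-\lambda^2V^c/2-\ln\kappa^c)\le1 .$$
The bound holds conditionally on earlier configurations, so the product of these variables over $c$ has mean at most one. Markov's inequality proves the coverage claim.

For the width, (4) gives
$$\mathrm E[V^c\mid N]=\frac{(N)_3}{4k^2(k-1)^2}\binom{N-3}{2k-3}\Big/\binom{N+1}{2k+1}=\frac{4k^2-1}{k(k-1)(N+1)}.$$
By (5), $\mathrm EV^c\le v$ and $\mathrm E\ln\kappa^c\le\mathrm E\kappa^c-1\le\rho$. Substituting these bounds and the value of $\lambda$ completes the proof. ∎

### B.4 Proofs for Asymptotics

**Proof of Theorem 11(a).** We prove the upper bound. It implies uniform $\sqrt n$-consistency, so part (b) then supplies the lower bound.

The beta-binomial representation shows that $N/(2r)\to1$ in probability. It therefore suffices to treat an arbitrary sequence of environments and of positions of the other programs with $N\sim2r$. By (7) and Jensen's inequality, $J\le\kappa\,\mathrm E_*[\varphi\mid\mathcal D]$. Since $\kappa\to1$, we may replace $P_\pi$ by $\int\varphi(p)P_p\,dp$.

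Under this law, let $A=2k+2$ and
$$b_j=\frac{L_j}{j+A},\qquad y_j=\frac1{j+A}\sum_{l\le j}Y_l,\qquad\theta_j=\frac{j+A-1}{j+A}.$$
Here $b_j$ is the posterior mean of $2p-1$ after $j$ runs, and hence the conditional mean of $\Lambda_{j+1}$. As $\mathrm E(2p-1)^2=1/(2k+3)$, Doob's inequality gives $\max_j|b_j|=O_p(k^{-1/2})$.

The updating formulae for centred sums of products (Welford, 1962), applied after prepending $A$ zeros to both sequences, give
$$Z:=\sum_j(\Lambda_j-b_N)Y_j=\sum_j\theta_j(\Lambda_j-b_{j-1})(Y_j-y_{j-1}),$$
$$\sum_j\theta_j(Y_j-y_{j-1})^2=\sum_jY_j^2-(N+A)y_N^2\le N .$$
By condition 1 of Definition 2, the terms in the last expression for $Z$ are martingale differences. They are bounded by $4$, and their squares sum to at most $(1+\max_j|b_j|)^2N=(1+o_p(1))N$. Lemma 15 below yields $\limsup P(Z>x'\sqrt N)\le2\Phi(-x')$ for every $x'>0$.

Finally, $N|m-b_N|=A|b_N|=O_p(\sqrt k)=o_p(\sqrt N)$, and $m=o_p(1)$. By (3),
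$$D=\frac{2+o_p(1)}N\bigl(Z+o_p(\sqrt N)\bigr).$$
Since $2/\sqrt N\sim\sqrt{2/r}$, the bound follows. ∎

**Proof of Theorem 11(b).** We first show that consistency forces a design to reveal its run counts early.

Use independent fair signs as the noise. Given the order, $\mathrm ED^2=H$ and $\mathrm ED^4\le3H^2$. By the Paley–Zygmund inequality, $D^2>H/2$ with conditional probability at least $1/12$. Consistency therefore implies $n/N_f=O_p(1)$ for every $f$.

Next, use noise $1$ on the first $i_0=\lceil n^{3/4}\rceil$ runs and $0$ afterwards. Let $N_f'$ count the runs of $f$ among the first $i_0$. Consistency gives $N_f'/N_f-N_g'/N_g=O_p(n^{-1/2})$ for all pairs. The average of the ratios $N'_f/N_f$ with weights $N_f/n$ is $i_0/n$. Consequently, for every $f$,
$$\hat N_f:=nN_f'/i_0=(1+o_p(1))N_f,\qquad N_f'=o_p(N_f).$$

Now take the light pair and $x'>x$, and consider the following environment. Its noise is zero through run $i_0$, at which point $\hat N_f$ and $\hat N_g$ are known. If either is zero, an event of vanishing probability, the noise stays zero. Otherwise it consists of independent fair signs until
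$$S_f/\hat N_f-S_g/\hat N_g>x'\sqrt{2/r},$$
where $S_f,S_g$ are the running noise totals of the two programs. Afterwards the noise is zero.

Given the order, the final totals have second moments at most $N_f$ and $N_g$. So $D$ differs from the stopped statistic by $o_p(r^{-1/2})$. Also given the order, the unstopped statistic divided by $\sqrt H$ has independent centred increments. Their largest size is $o_p(1)$ and their total variance is $1+o_p(1)$. By Lemma 15 and $H\ge4/N$, the threshold is crossed with probability at least
$$\mathrm E\,2\Phi\bigl(-x'\sqrt{N/(2r)}\bigr)-o(1)\ge2\Phi(-x')-o(1).$$
The last step uses $\mathrm EN\le2r$ and the fact that $u\mapsto\Phi(-x'\sqrt u)$ is convex and decreasing. Let $x'\downarrow x$. ∎

**Proof of Theorem 11(c).** In these designs, $N_f/r\to1$ in probability, and $\sqrt{2r}\,m$ is either zero or asymptotically standard normal. Fix $0<a<\min(1,x)$ and take the rule $\epsilon$ of Lemma 13 with $h=\lfloor a\sqrt r\rfloor$. The event $|m|\le1/(8h)$ fails with probability at most $2\Phi(-1/(6a))+o(1)$. On this event,
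$$D(\epsilon)\ge\Bigl(\frac a{4\sqrt2}-o_p(1)\Bigr)\sqrt{2/r}.$$

Let $\lambda=a/(6x)$. Draw $Y_j$ as a sign with mean $\lambda\epsilon_j$ until the martingale
$$(2r)^{-1/2}\sum_{l\le j}\Lambda_l(Y_l-\lambda\epsilon_l)$$
exceeds $x(1-\lambda^2)$, and set $Y_j=\lambda\epsilon_j$ afterwards. Without stopping, its conditional variances sum to at least $1-\lambda^2-o_p(1)$. By Lemma 15, it crosses the level with probability at least $2\Phi(-x\sqrt{1-\lambda^2})-o(1)$.

As in part (b), $D-\lambda D(\epsilon)$ equals $\sqrt{2/r}$ times the stopped martingale, up to $o_p(r^{-1/2})$. Since $\lambda a/(4\sqrt2)>\lambda a/6=x\lambda^2$, we conclude that
$$\liminf\Pi(d_r,x)\ge2\Phi\bigl(-\sqrt{x^2-a^2/36}\bigr)-2\Phi\bigl(-1/(6a)\bigr).$$
As $a\downarrow0$, the first term exceeds $2\Phi(-x)$ by an amount of order $a^2$, while the second is $o(a^2)$. A small enough $a$ proves the claim. ∎

## C Mathematical Preliminaries

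**Lemma 15 (Reflection).** *For each $r$, let $(S_{r,j})_j$ be a finite martingale started at zero, with increments bounded by constants $a_r\to0$. Let $Q_r$ be the sum of its squared increments, or the sum of their conditional variances, and let $v>0$. If $Q_r\le v+o_p(1)$, then, uniformly in $x>0$,*
$$P\bigl(\max_jS_{r,j}>x\bigr)\le2\Phi(-x/\sqrt v)+o(1).$$
*If $Q_r\ge v-o_p(1)$, then this probability is at least $2\Phi(-x/\sqrt v)-o(1)$, again uniformly in $x>0$.*

*Proof.* Extend each martingale indefinitely by independent increments $\pm a_r$, taking $a_r>0$. Let $\tau_r(t)$ be the first index at which the running version of $Q_r$ exceeds $t$.

The martingale invariance principle (Helland, 1982) states that martingales with uniformly vanishing increments, sampled at increasing stopping times at which either form of quadratic variation tends to $t$ in probability, converge weakly to standard Brownian motion. It applies to $S_{r,\tau_r(t)}$ because the overshoot of $t$ is at most $a_r^2$.

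Fix $0<\varepsilon<v$. With probability tending to one, the original maximum is at most the supremum of the time-changed process and zero over $t\le v+\varepsilon$ in the first case. In the second case, it is at least the supremum over $t\le v-\varepsilon$. Apply the reflection principle and let $\varepsilon\downarrow0$. Uniformity follows because both sides are monotone in $x$ and the limit is continuous. ∎
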